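\documentclass[12pt,envcountsame,envcountsect]{llncs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\LP}{\mathcal{L}_\Phi}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Self}{\mathtt{Self}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\Hi}{\mathrm{Hi}}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

\title{Existence of Finite Least Models Is Undecidable\\ for Semi-Positive Concepts without Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
A model of a knowledge base is least if every semi-positive concept assertion true in it follows from the knowledge base. We consider knowledge bases with one individual, not necessarily Horn. For $\ALC_{reg}$ and each of its extensions by inverse roles, nominals, the universal role and local reflexivity, we prove that the existence of a finite least model is undecidable. When one exists, the size of the smallest one has no computable bound. Without inverse roles, this holds already for $\ALC$ knowledge bases with one role name. For $\ALC_{reg}$ itself the problem is $\Sigma^0_1$-complete, and it stays undecidable under the promise that a least model exists. In contrast, if number restrictions are the only added feature, an $\mathcal{ALCQ}$ knowledge base with a finite least model has one of exponential size.
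\end{abstract}

\section{Introduction}

A comparison between interpretations is a relation that satisfies the forth and back conditions of a bisimulation but preserves atomic concepts in one direction only. Kurtonina and de~Rijke studied such relations in modal logic as directed simulations~\cite{KR}. They preserve the negation-free formulas, with both boxes and diamonds. In description logics (DLs) these formulas are called semi-positive concepts.

Comparisons give a notion of least model, in which all semi-positive consequences of a theory can be read off by model checking. Nguyen constructed least models of positive modal logic programs~\cite{N00}, and finite ones in serial regular grammar logics~\cite{N08}. Divroodi and Nguyen~\cite{DN} defined comparisons for $\ALC_{reg}$ and its extensions by five features. Their stated application is to shrink a least model to a minimal interpretation with the same consequences. For many of the logics they show how to minimize an interpretation once it is given.

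When does a knowledge base have a finite least model at all, and how large is the minimal one? The logic $\ALC$ is decidable and has models of exponential size, so one might expect an algorithm and a bound.

We show that there is neither, in all sixteen logics of~\cite{DN} without number restrictions. From a Turing machine we compute a knowledge base that has a finite least model exactly when the machine halts. Every interpretation that satisfies exactly its semi-positive consequences has at least as many elements as the machine makes steps. The result covers the case of inverse roles without number restrictions, where~\cite{DN} leaves minimization untreated. Our knowledge bases are not Horn, so there is no conflict with~\cite{N08}. The absence of counting matters: when number restrictions are the only added feature, we prove an exponential bound for $\mathcal{ALCQ}$ knowledge bases.

The difficulty is that an $\ALC$ knowledge base can enforce neither a grid nor the equality of two subtrees. Its least model must also account for all the ill-formed structures that the axioms allow, and in the halting case these must be finitely many too. We let minimality do the computing. It forces an element to have every allowed successor that lies below one of its required successors. We arrange that the remaining, unforced successors are those carrying the next value of a clock. Clock values are trees whose nodes carry earlier clock values, and each value verifies the next one.

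The closest line of work concerns formulas that are characteristic for a process. Boudol and Larsen~\cite{BL} showed that, for modal refinement and without recursion, these are the consistent and prime formulas. Aceto et al.~\cite{ADFI} extended this to many preorders, and primality is decidable in the recursion-free logics of nested simulations~\cite{AACI}. Botoeva et al.~\cite{BLRWZ} proved that conjunctive query inseparability of $\ALC$ knowledge bases is undecidable. Our idea of testing independently chosen paths of two trees against each other is related to theirs. Di~Stefano et al.~\cite{DMOS} prove undecidability for a different order, which compares extensions over a fixed domain. We know of no earlier undecidability result or uncomputable lower bound for finite least models under comparisons.

\section{Notation and Semantics}

We follow~\cite{DN}. A set $\Phi$ of features is a subset of $\{I,O,Q,U,\Self\}$. These stand for inverse roles, nominals, number restrictions, the universal role and the concepts $\exists r.\Self$. The logic $\LP$ extends $\ALC_{reg}$, that is PDL, by these features. \emph{Semi-positive} concepts are built from $\top$, $\bot$, concept names, nominals and $\exists r.\Self$ by $\sqcap$, $\sqcup$, $\exists R.C$, $\forall R.C$, $\geq n\,R.C$ and $\leq n\,R.\lnot C$, as far as $\LP$ allows. Tests have the form $C?$ under $\exists$ and $(\lnot C)?$ under $\forall$, with $C$ semi-positive.

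There is a single individual name $a$. A relation $Z\subseteq\Delta^\I\times\Delta^\J$ is an \emph{$\LP$-comparison} from $\I$ to $\J$ if it relates $a^\I$ to $a^\J$ and, whenever $Z(x,y)$ holds:
\begin{itemize}
\item every concept name true at $x$ is true at $y$;
\item for every role name $\rho$, and every inverse of a role name if $I\in\Phi$, each $\rho$-successor of $x$ is related to one of $y$ (forth), and each $\rho$-successor of $y$ has one of $x$ related to it (back);
\item if $Q\in\Phi$, then $Z$ contains a bijection between these two sets of successors;
\item if $O\in\Phi$ and $x=a^\I$, then $y=a^\J$;
\item if $\Self\in\Phi$ and $r^\I(x,x)$, then $r^\J(y,y)$.
\end{itemize}
If $U\in\Phi$, then $Z$ must also be total and surjective. We use three results of~\cite[Sections 4 and 5]{DN}.

\begin{theorem}[Divroodi and Nguyen]\label{thm:DN}\
\begin{enumerate}
\item $\LP$-comparisons preserve the semi-positive concepts of $\LP$.
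\item Let $\Phi\subseteq\{Q\}$ and let $\I,\J$ be finitely branching. If every semi-positive assertion true in $\I$ is true in $\J$, then there is an $\LP$-comparison from $\I$ to $\J$.
\item Let $\Phi=\{Q\}$. In a finitely branching interpretation, elements that satisfy the same semi-positive concepts satisfy the same concepts.
\end{enumerate}
\end{theorem}

\section{Least Models of Knowledge Bases}

A \emph{knowledge base} $\K$ consists of finitely many concept inclusions and an assertion $C(a)$. An interpretation \emph{characterizes} $\K$ in $\LP$ if the semi-positive assertions of $\LP$ that it satisfies are exactly those entailed by $\K$. A \emph{least model} is a model of $\K$ that characterizes $\K$. By Theorem~\ref{thm:DN}(1), a model with a comparison to every model is least.

\begin{theorem}\label{thm:main}
Suppose $Q\notin\Phi$. From a Turing machine $M$, started on the empty tape, one can compute a knowledge base $\K$ of $\LP$ with the following properties.
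\begin{enumerate}
\item If $M$ halts, then $\K$ has a finite model with an $\LP$-comparison to every model of $\K$.
\item Every interpretation that characterizes $\K$ in $\LP$ has at least as many elements as $M$ makes steps. In particular, it is infinite if $M$ does not halt.
\end{enumerate}
If $I\notin\Phi$, then $\K$ is an $\ALC$ knowledge base with one role name. If $\Phi=\emptyset$, then $\K$ has a least model whether or not $M$ halts.
\end{theorem}

Sections~\ref{sec:systems}--\ref{sec:features} prove this theorem, with the proofs of the lemmas collected in the appendix.

\begin{corollary}
Suppose $Q\notin\Phi$. It is undecidable whether a knowledge base of $\LP$ has a finite least model, and whether some finite interpretation characterizes it. Among knowledge bases with a finite least model, no computable function bounds the size of the smallest characterizing interpretation. For $\Phi=\emptyset$, having a finite least model is $\Sigma^0_1$-complete.
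\end{corollary}

\begin{proof}
A computable bound would bound the running time of halting machines, so only membership in $\Sigma^0_1$ needs an argument. For a finite model $\I$ of $\K$, the forth and back conditions give a greatest fixed point formula saying that there is a comparison from $\I$. The $\mu$-calculus has the finite model property and is decidable~\cite{SE}. By the former and Theorem~\ref{thm:DN}(1,2), $\I$ is least iff $\K$ entails this formula at $a$. So we can enumerate the finite models and test each of them. \qed
\end{proof}

The assumption $Q\notin\Phi$ cannot simply be omitted.

\begin{proposition}
Let $\Phi=\{Q\}$, and let $\K$ be an $\mathcal{ALCQ}$ knowledge base with $m$ subconcepts and numbers at most $n$, where $n\geq1$. If $\K$ has a finite least model, then it has one with at most $n2^m$ elements.
\end{proposition}

\begin{proof}
Unravel the model into a finitely branching tree $\I$, which is again least. The type of a node is the set of subconcepts of $\K$ that it satisfies. Let $x,y$ have the same type. Replacing the subtree at $x$ by a copy of the subtree at $y$ gives a model $\J$. A comparison from $\I$ to $\J$ yields a bijection between corresponding levels that preserves semi-positive concepts. On the level of $x$, regard it as a permutation and follow its cycle through $x$. The other subtrees of that level are unchanged, so every semi-positive concept true at $x$ is true at $y$. By symmetry and Theorem~\ref{thm:DN}(3), $x$ and $y$ satisfy the same concepts.

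Thus the type of a node determines how many $r$-successors of each type it has. This number is at most $n$, since otherwise duplicating a successor gives a model with a larger level. Take $n$ copies of each realized type and give each copy the prescribed numbers of successors. The result is bisimilar to $\I$, with counting. \qed
\end{proof}

\section{Colour Systems and Their Least Models}\label{sec:systems}

A \emph{colour system} is a finite poset $\C$ of colours, with four sets $\Top(c)$, $\Fl(c)$, $\Hi(c)$, $\Lo(c)\subseteq\C$ for each colour $c$. The top colours $\Top(c)$ are required among the successors of an element of colour $c$, and the floor colours $\Fl(c)$ are allowed. The sets $\Hi$ and $\Lo$ list the colours exempted from the forth and the back condition, respectively. We require:
\begin{description}
\item[(C1)] $\Hi(c)$ is downward closed and $\Lo(c)$ is upward closed. If $c\le c'$, then $\Hi(c)\subseteq\Hi(c')$ and $\Lo(c')\subseteq\Lo(c)$.
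\item[(C2)] $\Top(c)$ and $\Fl(c)$ are antichains, $\Top(c)\subseteq\Lo(c)\setminus\Hi(c)$, and $\Fl(c)\cap\Lo(c)=\emptyset$.
\item[(C3)] If $c\le c'$, then $\Top(c)\subseteq\Top(c')\cup\Hi(c')$, and each colour in $\Fl(c')\setminus\Lo(c)$ is above a colour in $\Fl(c)$.
\item[(C4)] There is a start colour $o$, incomparable with the others and in no set $\Top(c)$ or $\Fl(c)$, with $\Top(o)=\Lo(o)=\emptyset$ and $\Fl(o)\subseteq\Hi(o)$.
\end{description}
Throughout, ``below'' and ``above'' include equality.

\subsection{Minimal Elements}

We use an inverse limit, as is usual for powerdomain equations~\cite{Abr}. Let $E_0=\C$. An element of $E_{n+1}$ is a pair of a colour $c$ and a set of \emph{children} from $E_n$. There is exactly one child of each colour in $\Top(c)$, and these are its \emph{tops}. The other children have colours in $\Fl(c)$ and must include all forced elements. Here an element with colour in $\Fl(c)$ is \emph{forced} if it is below one of the tops or its colour is in $\Hi(c)$.

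For $x,y\in E_{n+1}$ of colours $c,c'$, put $x\le y$ if $c\le c'$ and
\begin{description}
\item[(F)] every child of $x$ has its colour in $\Hi(c')$ or is below a child of $y$;
\item[(B)] every child of $y$ has its colour in $\Lo(c)$ or is above a child of $x$.
\end{description}
By (C1) this is a preorder. Let $\pi$ map an element of $E_1$ to its colour, and map $E_{n+2}$ to $E_{n+1}$ by applying $\pi$ to the children.

Let $E$ be the set of sequences $x=(x_n)_n$ with $x_n\in E_n$ and $\pi x_{n+1}=x_n$, ordered componentwise. Call $z$ a child of $x$ if $z_n$ is a child of $x_{n+1}$ for all $n$. In the product topology $E$ is compact, and finite sets and sets of children are closed. Tops and forced elements are defined as before.

\begin{lemma}\label{lem:limit}
The maps $\pi$ are well defined, and $E$ has the following properties.
\begin{enumerate}
\item An element is determined by its colour and its children. The children are one top of each top colour and a set of elements of floor colours containing the forced ones.
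\item For every colour $c$, choice of tops, and closed set $X$ of elements with colours in $\Fl(c)$, there is an element whose children are these tops, the members of $X$ and the forced elements.
\item $x\le y$ iff the colour of $x$ is below that of $y$ and (F) and (B) hold.
\item Comparable elements of the same colour are equal, in $E$ and in each $E_n$.
\end{enumerate}
\end{lemma}

\begin{example}
Suppose a successor $v$ is required and a successor $z$ is allowed. If $z<v$, then having the successors $\{v,z\}$ is smaller than having $\{v\}$, so a minimal element must have $z$. If $z$ and $v$ are incomparable, so are the two choices. Unforced children therefore multiply the number of minimal elements, while forced children leave no choice.
\end{example}

\subsection{The Knowledge Base}

Take one role name $r$ and concept names $A_*$, $A_c$, $B_c$ for $c\in\C$. A \emph{label} is a set of concept names of one of the forms
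\begin{align*}
\lab(c)&=\{A_d\mid d\le c\}\cup\{B_d\mid c\not\le d\},\\
\hi(X)&=\{A_*\}\cup\{A_d\mid d\in X\}\cup\{B_d\mid d\in\C\},\\
\lo(Y)&=\{B_d\mid d\notin Y\},
\end{align*}
where $X$ is $\C$ or some $\Hi(c)$, and $Y$ is $\C$ or some $\Lo(c)$. We speak of coloured, high and low elements accordingly. Observe that
\[
\lab(c)\subseteq\lab(c')\Leftrightarrow c\le c',\qquad
\lab(c)\subseteq\hi(X)\Leftrightarrow c\in X,\qquad
\lo(Y)\subseteq\lab(c)\Leftrightarrow c\in Y.
\]
The $\ALC$ knowledge base $\K_\C$ says the following.
\begin{itemize}
\item The names true at each element form a label, and $a$ has colour $o$.
\item An element of colour $c$ has a successor of each colour in $\Top(c)$, one labelled $\hi(\Hi(c))$ and one labelled $\lo(\Lo(c))$. Each successor has one of these labels or a colour in $\Fl(c)$.
\item High elements have successors, all labelled $\hi(\C)$. Low elements have successors, all labelled $\lo(\C)$.
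\end{itemize}
Let $\E$ be the model consisting of $E$ and one element for each high or low label. The coloured successors of $x\in E$ are its children, and $a$ denotes the unique element of colour $o$.

\begin{lemma}\label{lem:least}
Let $\I$ be a model of $\K_\C$, and suppose that $\I$ or $E$ is finite. Then there is an $\mathcal L_{\{O,U\}}$-comparison from $\E$ to $\I$. Consequently, $\E$ is always a least model in $\ALC_{reg}$.
\end{lemma}

\begin{lemma}\label{lem:lower}
If $E$ has more than $m$ elements with colours in $\Fl(o)$, then there are semi-positive $\ALC$ concepts $C_1,\dots,C_q$ such that $\K_\C$ entails $(\forall r.(C_1\sqcup\dots\sqcup C_q))(a)$, while this assertion fails in $\E$ whenever at most $m$ disjuncts are kept.
\end{lemma}

\section{A Colour System for a Turing Machine}\label{sec:machine}

View $M$ as a cellular automaton with alphabet $\Gamma$ and local rule $g:\Gamma^3\to\Gamma$. There is a blank $\#$ with $g(\#,\#,\#)=\#$, and a symbol $h\neq\#$ that first appears when $M$ halts. For a sequence $p\in\Gamma^{\mathbb Z}$ that is blank at all positions $\le1$, let
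\[ (Gp)_d=g(p_{d-4},p_{d-3},p_{d-2}). \]
This is one step of $M$ followed by a shift to the right. Let $\iota$ be the initial configuration, with the head at position~2. Define $\lambda_d(p)\in\{0,1\}$ to be $0$ for $d\le1$, and for $d\ge2$ put
\begin{equation}\label{eq:lambda}
\lambda_d(p)=1\quad\text{iff}\quad p_d=h\ \text{ or }\ \lambda_{d-2}(Gp)=1.
\end{equation}
Then $\lambda_d(p)$ depends only on the positions $\le d$, and it is $1$ iff $(G^tp)_{d-2t}=h$ for some $t$. Let $N\geq2$ be the least $d$ with $\lambda_d(\iota)=1$, or $\infty$ if there is none. Thus $N$ is finite iff $M$ halts, and $N$ is at least the number of steps of $M$.

The clock values will be trees $u_l$, called numerals, that tabulate $\lambda$ down to depth $l$. Their nodes have \emph{upper} colours. A numeral used as a top forces copies of itself, with \emph{lower} colours, to be children as well. The top of the parent checks these copies. The check runs one level out of step, so lower nodes must be synchronized with upper nodes of two consecutive depths.

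\subsection{Colours}

Each colour other than $o$ is upper or lower, and describes the end of a path. It records:
\begin{itemize}
\item a \emph{depth} $d\ge0$;
\item a \emph{kind}, which is an integer $l\ge-1$ for upper colours and $i\ge1$ for lower colours;
\item the \emph{directions} $p_j\in\Gamma$ and \emph{marks} $b_j\in\{0,1\}$ for $d-4\le j\le d$, which are $\#$ and $0$ for $j\le1$;
\item a bit telling whether all directions so far agree with $\iota$, which is set if $d\le1$.
\end{itemize}
Its own direction and mark are $p_d$ and $b_d$. Note that it determines $(Gp)_d$ and $(Gp)_{d+2}$.

Depths $\ge8$ and kinds $\ge1$ are stored only modulo 10, and are kept distinct from the smaller values. So there are finitely many colours. A relation between stored values holds if it holds for some representatives. The stored depth determines the stored kinds $d-7$, $d-6$, $d-5$ used below, and differences in $\{0,1,2\}$ are unambiguous. Colours and elements of depth $0$ are \emph{roots}.

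An upper colour also has a \emph{status} $\tau\in\{-\infty,0,1,2,3\}$. It is \emph{inner} if $\tau=-\infty$, a \emph{leaf} if $\tau=0$, and a \emph{tail} otherwise. Tails have mark $0$. There is one upper root colour of each kind $l$. It is inner if $l\geq 1$ and has status $-l$ otherwise.

A lower colour also has a \emph{mode}, new or old, and one of five \emph{types}: plain, last, probe, witness, escape. It is \emph{marked} if it is plain, or last and new. Unmarked colours have mark $0$. A probe names a direction, which is $\#$ at depth $0$. Roots are not witnesses. An \emph{alarm} is a marked colour with mark $1$ whose directions agree with $\iota$.

The \emph{extensions} of a colour of depth $d$ are the colours of depth $d+1$ that continue its path, on the same side and with the same kind and mode, subject to these rules.
\begin{itemize}
\item An inner colour is extended by inner colours and leaves. Status $\tau\in\{0,1,2\}$ is extended by status $\tau+1$.
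\item A plain colour is extended by all types except witnesses. A probe is extended only by the witness with the direction it names.
\item The other colours have no extensions.
\end{itemize}

For a colour of depth $d$ we always write $k=d-6$. Its top colours are upper roots, and it has one or two \emph{parts}, of the following kinds:
\[
\begin{array}{l|c|c}
 &\ \text{kinds of tops}\ &\ \text{kinds of parts}\\ \hline
\text{upper}\ & k-1,\ k & k\\
\text{lower} & k & k,\ k+1
\end{array}
\]
Tops of kind $<-1$ and parts of kind $<1$ are omitted. The floor colours are the extensions, together with all lower root colours whose kind is that of a part. For an element, the \emph{part of kind $i$} is the set of its children that are lower roots of kind $i$. Its children with extension colours are its \emph{chain children}.

\subsection{The Order}

Let $c$ be lower, of kind $i$ and depth $d$, with directions $p$. Let $c'$ be upper, of kind $l$, depth $d+\epsilon$ and status $\tau$, where $\epsilon,\,i-l\in\{0,1,2\}$. Put
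\[ e(c,c')=\tau-\epsilon-(i-l). \]
In a tree with leaves at depth $l$, this equals $d-i$ unless $c'$ is inner. We say that:
\begin{itemize}
\item $c$ \emph{fits} $c'$ if $c$ is plain or a probe and $e(c,c')<0$, or $c$ is last and $e(c,c')=0$, or $c$ is a witness;
\item the \emph{marks agree} if $c$ is unmarked, or if the mark of $c$ is $1$ exactly when $p_d=h$ or $c'$ records mark $1$ at depth $d-2$;
\item $c'$ \emph{rejects} $c$ if $c$ does not fit $c'$, or the marks do not agree, or $c$ is an alarm.
\end{itemize}
In particular, escapes are always rejected. The strict order consists of three groups of pairs.
\begin{description}
\item[Copy.] $c<c'$ if $\epsilon=0$, $i-l\in\{0,1\}$, $c$ fits $c'$, and the following holds. If $i=l$ or $c$ is old (the \emph{literal} case), the two colours have the same direction, and the same mark if $c$ is marked. Otherwise $c'$ has direction $(Gp)_d$ and the marks agree.
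\item[Check.] $c<c'$ if $\epsilon=1$, $i-l\in\{1,2\}$, $c$ is not a witness, and $c'$ rejects $c$ in case $c$ is last.
\item[Absorb.] Every colour with a part of kind $l+1$ or $l+2$ is below the upper root of kind $l$.
\end{description}

For lower $c$ let $\Hi(c)=\emptyset$. For upper $c'$ of kind $l$, let $\Hi(c')$ be the downward closure of the following colours:
\begin{itemize}
\item the extensions of $c'$, if $c'$ is not inner;
\item all colours of depth $0$ or at least $5$, if $c'$ is a root;
\item if $c'$ is not a root, all lower colours $c$ of the same depth as $c'$ and of kind $l+1$ or $l+2$, except witnesses with $e(c,c')\le0$.
\end{itemize}

For upper $c'$ let $\Lo(c')$ be the set of upper roots. For lower $c$ of kind $i$ and depth $d$, let $\Lo(c)$ consist of the upper roots and the upper colours of depth $d+1$ or $d+2$, with two exceptions:
\begin{itemize}
\item if $c$ is a probe, omit those of depth $d+1$ that are above its extension;
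\item if $c$ is plain, omit those of depth $d+2$, kind $i-1$ or $i-2$ and direction $(Gp)_{d+2}$ that do not reject $c$.
\end{itemize}
Finally, $\Fl(o)$ is the set of upper roots and $\Hi(o)=\C\setminus\{o\}$.

\begin{lemma}\label{lem:system}
These data form a colour system. Moreover, the following hold in $E$.
\begin{enumerate}
\item Let $u$ be an upper root of kind $l$, and let $z$ have a part of kind $l+1$ or $l+2$. Then $z\le u$ iff every child of $u$ is above a member of such a part of $z$.
\item Let $y$ be upper and not a root, and let $c$ be a witness or escape colour below the colour of $y$. Then some element of colour $c$ is below $y$.
\end{enumerate}
\end{lemma}

\section{Clocks and Numerals}\label{sec:clocks}

There is just one upper root $u_{-1}\in E$ of kind $-1$, and just one, $u_0$, of kind $0$. Indeed, their descendants have no tops and only forced children. For all finite $i$ with $1\le i\le N$ we shall define an upper root $u_i$ and a set $\Lambda_i$ of lower roots, both of kind $i$. Each $u_l$ has a single child, denoted by $m_l$.

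An element of depth $d$ is \emph{on time} if each of its tops of kind $l$ is $u_l$ and each of its parts of kind $i$ is $\Lambda_i$. Here $d$ is an actual integer, given by the context, and $l$, $i$ are computed from it by the table above. A \emph{proper child} is a chain child that is on time at depth $d+1$. A \emph{proper path} starts at a root and follows proper children. A probe without a proper child is \emph{empty}. We prove the following by induction on~$i$.
\begin{description}
\item[(H1)] For $l\in\{i-1,i\}$, the lower roots of kind $i$ below $u_l$ are exactly the members of $\Lambda_i$.
\item[(H2)] For $l\in\{i-1,i\}$, every upper root $u\ne u_l$ of kind $l$ is above a lower root of kind $i$ outside $\Lambda_i$.
\item[(H3)] For $l\in\{i-2,i-1\}$, every lower root of kind $i$ outside $\Lambda_i$ is below $m_l$. Some member of $\Lambda_i$ is below $m_l$ iff $i=N$.
\end{description}

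In the next two lemmas, $0\le n<N$ and (H1)--(H3) are assumed for $1\le i\le n$. Lower elements have depth at most $n+5$ and upper elements depth at most $n+6$, so only indices up to $n$ occur.

\begin{lemma}\label{lem:clock}\
\begin{enumerate}
\item If $z$ is on time at depth $d$, then it is below none of $u_{k-2},u_{k-1},u_k$ (as far as these exist). Otherwise $z\le u_{k-1}$.
\item Let $x\le y$, where $x$ is lower of depth $d$ and $y$ is upper of depth $d$ or $d+1$. Then $x$ is on time iff $y$ is.
\end{enumerate}
\end{lemma}

Consider an element that is on time and whose chain children lie in this range. By (1), all possible chain children that are not on time are forced. So the element is determined by its colour and its proper children. If it is lower or inner, any finite set of proper children with extension colours can be prescribed, by Lemma~\ref{lem:limit}(2) and (H1). For a leaf or tail colour, all chain children are forced and exactly one element is on time. The next lemma reduces comparisons to proper children.

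\begin{lemma}\label{lem:rules}
Let $x$ be lower, of kind $i$ and depth $d$, and let $y$ be upper of kind $l$, both on time. Suppose that $d\le n+4$ or that the colour of $x$ has no extensions.
\begin{description}
\item[(R1)] Let $y$ have depth $d$ and let $i-l\in\{0,1\}$. Then $x\le y$ iff the following three conditions hold: the colour of $x$ is below that of $y$; every proper child of $x$ is below a proper child of $y$; if $x$ is an empty probe, no proper child of $y$ has a colour above the extension of $x$.
\item[(R2)] Let $y$ have depth $d+1$, let $i-l\in\{1,2\}$, and let $x$ not be a witness. Then $x\le y$ iff one of the following holds: $y$ rejects $x$; $x$ is an empty probe; $x$ is plain and every proper child of $y$ with direction $(Gp)_{d+2}$ is above a proper child of $x$.
\end{description}
\end{lemma}

For the induction step take $n=i-1$. On a path with directions $p$, call a mark at depth $d$ \emph{correct} if it equals $\lambda_d(p)$.

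Let $u_i$ be the upper root of kind $i$ whose proper paths look as follows. Nodes are inner at depths less than $i$ and leaves at depth $i$, all with correct marks. Every inner node has exactly one proper child in each direction. (The only direction at depth $1$ is $\#$.) Tails follow automatically down to depth $i+3$, again with one proper child per direction.

The end of a proper path from a lower root of kind $i$, at depth $d\le i$, is \emph{sound} if:
\begin{itemize}
\item it is neither an escape nor an empty probe;
\item $d<i$ if it is plain or a probe, and $d=i$ if it is last;
\item its mark is correct if it is marked.
\end{itemize}
Let $\Lambda_i$ be the set of lower roots of kind $i$ all of whose proper paths of length at most $i$ have sound ends. Such roots have no longer proper paths.

\begin{lemma}\label{lem:numerals}
(H1)--(H3) hold for every finite $i$ with $1\le i\le N$.
\end{lemma}

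The numerals are pairwise different, because their proper paths reach leaves at different depths. So $E$ has at least $N$ upper roots. For the converse we must control all elements, including those whose tops are not numerals.

\begin{lemma}\label{lem:finite}
If $N$ is finite, then $E$ is finite.
\end{lemma}

\section{Adding Features}\label{sec:features}

We now prove Theorem~\ref{thm:main}, using the colour system of Section~\ref{sec:machine}.

\subsection{The Case without $I$}

Take $\K=\K_\C$. If $M$ halts, then $\E$ is finite by Lemma~\ref{lem:finite}, and it has an $\mathcal L_{\{O,U\}}$-comparison to every model by Lemma~\ref{lem:least}. To cover $\Self$, replace each element other than $a$ by two copies, and each edge by all edges between distinct copies of its endpoints. The result is bisimilar to $\E$ and has no loops. This gives~(1).

For (2), let $\J$ characterize $\K$ and have $m<N$ elements. The assertion of Lemma~\ref{lem:lower} is entailed, so it holds in $\J$. It still holds there if we keep one disjunct for each successor of $a^\J$. The shortened assertion is then entailed as well, but it fails in $\E$, a contradiction. The claim about $\Phi=\emptyset$ is part of Lemma~\ref{lem:least}.

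\subsection{The Case with $I$}

We subdivide the edges and surround them by elements that make backward moves harmless. Take a new role name $s$ and new concept names $R$, $P$, $T$. Let $\rho$ range over $r,s,r^-,s^-$, and put
\[ \mathit{Real}=R\sqcap\lnot T,\qquad H=\bigsqcap_\rho\exists\rho.T. \]
If $O\in\Phi$, add the conjuncts $\exists\rho.\{a\}$ to $H$.

For an interpretation $\I$, let $\I^-$ consist of its real elements, with an $r$-edge from $y$ to $y'$ whenever $y'$ is an $s$-successor of an $r$-successor of $y$ in $P\sqcap\lnot H$. The knowledge base $\K$ says that $a$ is real and that $\I^-$ satisfies $\K_\C$, which is a relativization of the axioms. It also contains, for all $\rho$ and all concept names $A$,
\[
\top\sqsubseteq\exists\rho.H,\qquad
T\sqsubseteq A\sqcap H\sqcap\forall r.H,\qquad
\mathit{Real}\sqsubseteq\exists s^-.T\sqcap\forall r.(H\sqcup(P\sqcap\exists s.\mathit{Real})).
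\]

Build $\E'$ from $\E$ as follows. To \emph{join} two elements is to add $r$-edges and $s$-edges between them in both directions.
\begin{itemize}
\item Add $R$ to all labels. Replace each edge $(x,x')$ by $x\xrightarrow{r}q_{xx'}\xrightarrow{s}x'$, where $q_{xx'}$ has the label $\{P\}$.
\item Add an element $\mathbf t$ satisfying all concept names, joined to itself, with an $s$-edge to each element of $\E$.
\item Give each element $v$ introduced so far a new $\rho$-successor $b_{v\rho}$, called a buffer, for each $\rho$. For $\rho=r$, do this only if $v$ is some $q_{xx'}$.
\item Add $\mathbf b$, joined to itself and to all buffers. Then add $\mathbf e$, joined to every element including itself. Buffers, $\mathbf b$ and $\mathbf e$ satisfy no concept name.
\item If $O\in\Phi$, join $a$ to $\mathbf t$ and to itself.
\end{itemize}

Translate semi-positive $\ALC$ concepts by leaving names, $\top$, $\bot$, $\sqcap$, $\sqcup$ unchanged and putting
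\[
(\exists r.C)^\circ=\exists r.(P\sqcap\exists s.(R\sqcap C^\circ)),\qquad
(\forall r.C)^\circ=\forall r.(H\sqcup\exists s.(R\sqcap C^\circ)).
\]

\begin{lemma}\label{lem:inverse}
$\E'$ is a model of $\K$, and the following hold.
\begin{enumerate}
\item If $E$ is finite, there is an $\mathcal L_{\Phi\setminus\{\Self\}}$-comparison from $\E'$ to every model of $\K$.
\item Let $D=\forall r.C$ be a semi-positive $\ALC$ concept. If $\K_\C$ entails $D(a)$, then $\K$ entails $D^\circ(a)$. If $\E'$ satisfies $D^\circ(a)$, then $\E$ satisfies $D(a)$.
\end{enumerate}
\end{lemma}

Loops at elements other than $a$ are removed by doubling, as before. Loops at $a$ occur only if $O\in\Phi$, and we keep them. Every model of $\K$ has them too, since there $a$ is an $r$-successor of an element of $T$ and so lies in $H$. This proves Theorem~\ref{thm:main}(1). For (2), repeat the previous argument with the translation of the assertion of Lemma~\ref{lem:lower}. Again each $r$-successor of $a^\J$ needs at most one of the disjuncts $C_j^\circ$. The proof of Theorem~\ref{thm:main} is complete.

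\section{Conclusions}

In the sixteen logics of~\cite{DN} without number restrictions, no algorithm tells whether the semi-positive consequences of a knowledge base are those of a finite interpretation. When they are, the smallest such interpretation can be uncomputably large. Effective bounds in these logics therefore need a restriction on the knowledge base, such as the Horn condition of~\cite{N08}. We obtained an exponential bound for $\mathcal{ALCQ}$ knowledge bases with $\Phi=\{Q\}$. Number restrictions combined with the other features remain to be studied.

\appendix

\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:limit}}

We show by induction on $n$ that $\pi:E_{n+1}\to E_n$ is well defined, monotone and surjective, and has the \emph{lifting property}: if $z\le\pi y$, then $z=\pi z'$ for some $z'\le y$. These facts imply:
\begin{quote}
$(*)$ $\pi$ maps the elements forced by a colour and a choice of tops onto the elements forced by that colour and the projected tops.
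\end{quote}

For $n=0$ only lifting needs proof. Let $c\le c'$, where $c'$ is the colour of $y$. Give $z'$ the colour $c$, its tops, the forced colours, and all colours in $\Fl(c)$ below a child of $y$. Then (C1)--(C3) give $z'\le y$.

In the step, $\pi$ is well defined by $(*)$, and monotonicity is immediate. For surjectivity, choose a preimage of each child and add the forced elements. For lifting, let $z\le\pi y$, with colours $c\le c'$. Choose the children of $z'$ in three rounds.
\begin{itemize}
\item For each child $v$ of $z$, if $v\le\pi v'$ for some child $v'$ of $y$, take a preimage of $v$ below $v'$. Otherwise its colour is in $\Hi(c')$, and any preimage will do.
\item For each child $v'$ of $y$ with colour outside $\Lo(c)$, pick a child $v\le\pi v'$ of $z$ and add a preimage of $v$ below $v'$. This $v$ is not a top, since $\Top(c)\subseteq\Lo(c)$ and $\Lo(c)$ is upward closed.
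\item Add the forced elements. They satisfy (F) because the tops do and $\Hi(c)\subseteq\Hi(c')$.
\end{itemize}
Then $z'\le y$, and $\pi z'=z$ by $(*)$.

For $x\in E$, the children of $x_{n+2}$ project onto those of $x_{n+1}$. So each child of $x_{n+1}$ is a component of a child of $x$, which gives~(1). For (2), let $x_{n+1}$ have as children the $n$-th components of the tops and of the members of $X$, and the elements these tops force. By $(*)$ this defines an element of $E$. A child of it that is neither a top nor forced agrees with members of $X$ on arbitrarily high components, so it lies in $X$. Claim (3) follows by compactness: for a fixed child, the children that match it in (F) or (B) on the $n$-th component form a decreasing sequence of nonempty closed sets.

For (4), use induction on $n$, and let $x\le y$ have colour $c$. By (C2), a top of $x$ is below a child of $y$ whose colour is in $\Lo(c)$. That child is the top of the same colour, so the two are equal. Thus $x$ and $y$ have the same tops and the same forced children. Since $\Fl(c)$ is an antichain disjoint from $\Lo(c)$, (B) shows that every other child of $y$ is a child of $x$. Likewise (F) shows that every unforced floor child of $x$ is a child of $y$. \qed

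\subsection*{Proof of Lemma~\ref{lem:least}}

For each coloured $y\in\Delta^\I$, fix one successor of each top colour. Let $t_0(y)$ be the colour of $y$. Let $t_{n+1}(y)$ have this colour, and as children the $t_n$-images of the fixed successors and of the successors with floor colours, together with the forced elements. By $(*)$, $t(y)=(t_n(y))_n$ lies in $E$. The set of $t$-images of successors of $y$ is finite, hence closed. So every child of $t(y)$ is forced or is the image of a successor of $y$.

Let $Z$ contain the pairs $(x,y)$ with $x\le t(y)$. Let it also contain the pairs in which $x$ is low or $y$ is high, and the label of $x$ is included in that of $y$. Pairs of the second sort satisfy forth and back, because all elements have successors, $\lo(\C)$ is empty, and $\hi(\C)$ contains all names.

Let $x\le t(y)$. High successors match each other by (C1), and so do low successors. By (F) and the description of the children of $t(y)$, a child of $x$ is related to a high successor of $y$ or lies below $t(y')$ for a successor $y'$. Conversely, let $y'$ be a coloured successor of $y$ that is not matched by the low successor of $x$. By (C1) and (C2) it has a floor colour. So $t(y')$ is a child of $t(y)$, and (B) supplies a match.

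We have $a^\E=t(a^\I)$. Since $a^\E$ has no predecessor, we may delete all other pairs that start with it. The relation remains total and surjective, by the labels $\hi(\C)$ and $\lo(\C)$.

Finally, a semi-positive assertion of $\ALC_{reg}$ true in $\E$ is true in all finite models of $\K_\C$. It is then entailed, by the finite model property of PDL~\cite{FL}, applied with the inclusions placed under $\forall r^*$. \qed

\subsection*{Proof of Lemma~\ref{lem:lower}}

We use the usual characteristic concepts of bounded depth. Let $\chi_c$ and $\delta_c$ be the conjunctions of $\lab(c)$ and of $\lo(\Lo(c))$. For $v\in E_{n+1}$ with colour $c$ and set of children $V$, let
\[
\chi_v=\chi_c\sqcap\bigsqcap_{w\in V}\exists r.\chi_w\sqcap\forall r.\Bigl(\delta_c\sqcup\bigsqcup_{w\in V}\chi_w\Bigr).
\]
By induction on $n$ and the inclusions between labels, every $x\in E$ satisfies $\chi_{x_n}$ in $\E$, and it satisfies $\chi_v$ with $v\in E_n$ only if $v\le x_n$. In the latter claim the existential conjuncts give (F) and the universal one gives (B).

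Let $X$ be the set of elements with colours in $\Fl(o)$, which are the children of $a^\E$. Choose $n$ such that $X_n=\{x_n\mid x\in X\}$ has more than $m$ members. Take as disjuncts $\delta_o$ and all $\chi_v$ with $v\in X_n$. The assertion holds in $\E$, so it is entailed by Lemma~\ref{lem:least}. No $x\in X$ satisfies $\delta_o$. If $x$ satisfies $\chi_v$ with $v\in X_n$, then $v=x_n$ by (C2) and Lemma~\ref{lem:limit}(4). So none of the $\chi_v$ can be dropped. \qed

\subsection*{Proof of Lemma~\ref{lem:system}}

Lower colours are minimal and upper roots are maximal. If $c<c'$ by Copy or Check, then the top colour of $c$ is a top colour of $c'$, and the kind of the part of $c'$ is that of a part of $c$. Every chain $c<c'<c''$ consists of such a step followed by Absorb. Hence the order is transitive.

For (C1), each $\Lo(c)$ with $c\neq o$ consists of upper colours and contains all upper roots, so it is upward closed. The required inclusions are immediate except when an upper colour $c$ is absorbed by a root. Then $c$ and all members of $\Hi(c)$ have depth at least $7$, so the inclusion holds.

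For (C2), top colours are upper roots, and $\Hi(c)$ contains no root when $c$ has positive depth. Extensions of one colour are pairwise incomparable. If $c$ has a part, its extensions have depth at least $7$, while lower roots are below only colours of depth at most $1$. So $\Fl(c)$ is an antichain, and it is clearly disjoint from $\Lo(c)$.

For (C3), the tops and parts in Copy and Check were treated above. An extension of $c'$ outside $\Lo(c)$ is above the witness extending $c$ in the case of Copy, and above an escape extending $c$ in the case of Check. In the case of Absorb, $\Top(c)\subseteq\Hi(c')$, and every extension of the root $c'$ is above an escape root in $\Fl(c)$. Condition (C4) holds by definition.

For (1), the children of $z$ have depth $0$ or at least $7$, so (F) is automatic. The children of $u$ have depth $1$ and are not exempt from (B). The only children of $z$ with colours below theirs are lower roots of kind $l+1$ or $l+2$.

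For (2), apply Lemma~\ref{lem:limit}(2), taking the top from $y$ and letting $X$ be the part of $y$. Every child of the resulting element is below a child of $y$. The tops and chain children of $y$ have colours in $\Lo(c)$, and its other children are in $X$. \qed

\subsection*{Proof of Lemma~\ref{lem:clock}}

An element is on time as soon as each of its parts is \emph{included} in the corresponding $\Lambda_i$. Indeed, a part contains all lower roots of its kind that are below a top. So (H2) identifies the tops of positive kind, the other tops are unique anyway, and (H1) gives equality of the parts.

(1) If $z$ is not on time, a part of kind $k$ or $k+1$ has a member outside the corresponding $\Lambda_i$. By (H3) it is below $m_{k-1}$, so $z\le u_{k-1}$ by Lemma~\ref{lem:system}(1). If $z$ is on time, the same two facts show that it is below none of the listed numerals, since all kinds involved are less than $N$.

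(2) If $y$ is a root, both elements are on time. Otherwise, by (B), each member of the part of $y$ is above a child of $x$. It equals that child, because lower colours are minimal. So if $x$ is on time, then $y$ is. Conversely, by (F), each member of a part of $x$ belongs to the part of $y$ or is below a top of $y$. If $y$ is on time, that member lies in the appropriate $\Lambda_i$ by (H1). \qed

\subsection*{Proof of Lemma~\ref{lem:rules}}

Suppose the colour of $x$ is below that of $y$. The top of $x$ is a top of $y$. Below it lie the parts of $x$, by (H1), and the chain children of $x$ that are not proper, by Lemma~\ref{lem:clock}(1). The tops of $y$ are exempt from (B), and its part is a part of $x$. It remains to examine (F) for proper children of $x$ and (B) for chain children of $y$.

If the colour of $x$ has no extensions, there are none of the former and the latter are exempt. So $x\le y$ depends only on the colours. This proves both rules for last elements, witnesses and escapes.

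In the other cases, Lemma~\ref{lem:clock} shows that a proper child of $x$ can be below a child of $y$ only if that child is proper. Likewise, a proper child of $y$ can be above a child of $x$ only if that child is proper.

(R1) Suppose a proper child of $x$ is exempt from (F). Then its colour is below a tail colour extending that of $y$, by Copy, so it is last or a witness. It is therefore below the element of that tail colour that is on time, which is a proper child of $y$. So (F) is the second condition of (R1).

Condition (B) is void unless $x$ is a probe. In that case it concerns the children of $y$ with colours above the witness colour. Those that are not on time are above a witness, by Lemma~\ref{lem:system}(2). That witness is not on time, so it is a child of $x$. Those that are on time are above a child of $x$ iff $x$ is not empty.

(R2) Let $x$ be a probe. Then (B) is void. A proper child of $x$ is a witness, so it is below no chain child of $y$. By the definition of $\Hi$, it is exempt from (F) iff $x$ does not fit $y$, that is, iff $y$ rejects $x$.

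Let $x$ be plain. Its chain children are exempt from (F). An extension of $y$ rejects $x$ iff $y$ does. So (B) is void if $y$ rejects $x$. Otherwise it concerns the chain children of $y$ with direction $(Gp)_{d+2}$. Those that are not on time are above escapes that are children of $x$, as before. The proper ones give the stated condition. \qed

\subsection*{Proof of Lemma~\ref{lem:numerals}}

Assume the claims below $i$. Then Lemmas~\ref{lem:clock} and~\ref{lem:rules} apply with $n=i-1$, which covers all depths used here. Let $w$ be a lower root of kind $i$.

(H1) Consider a proper path $x_0,\dots,x_d$ from $w$, with $d\le i$ and directions $p$. It has a unique companion $y_0,\dots,y_d$ in $u_l$, namely the proper path with directions $p$ in the literal case and $Gp$ otherwise. If $y_d$ is inner, then $d<i$. If not, then $e(x_d,y_d)=d-i$. So $x_d$ fits $y_d$ iff it is not an escape and its depth is as soundness demands.

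Suppose that $x_d$ fits and is marked. In the literal case $d\le l$, so $y_d$ has the mark $\lambda_d(p)$. In the other case, $y_d$ records $\lambda_{d-2}(Gp)$. By~\eqref{eq:lambda}, in both cases Copy says that the mark of $x_d$ is correct. If $x_d$ is a probe that fits, then $y_d$ has a proper child in the relevant direction, so (R1) fails when $x_d$ is empty. Applying (R1) along all paths, $w\le u_l$ iff all their ends are sound.

(H2) The case $l=0$ is void, so let $l\ge1$. Since $u\ne u_l$, some proper path $y_0,\dots,y_d$ from $u$, with $d\le l$ and no tails, ends with one of the four defects listed below. Otherwise induction from the leaves would identify each node with the corresponding node of $u_l$.

Use the mode new if $l=i$ and old otherwise, so that Copy is literal. Copy $y_0,\dots,y_{d-1}$ by plain elements that are on time, each having the next as its only proper child. End the copy according to the defect.
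\begin{itemize}
\item \emph{$y_d$ has an incorrect mark.} Copy it by a last element if $l=i$ and $y_d$ is a leaf, and by a plain one otherwise.
\item \emph{$y_d$ is a leaf and $d<l$.} If $l=i$, copy it by a last element. Otherwise copy it by a plain element, followed by a last one at depth $d+1<i$.
\item \emph{$y_d$ is inner and lacks a proper child in some direction.} Copy it by an empty probe naming that direction.
\item \emph{$y_d$ is inner, lacks no direction, and $d=l$.} Copy it by a plain element. If $l=i-1$, also copy one of its proper children by a plain element.
\end{itemize}
The final element gets no proper children. The resulting root is below $u$ by (R1), and the end of its path is not sound.

(H3) A proper path $x_0,\dots,x_d$ from $w$, with $d\le i$, now has the companion $m_l=y_1,\dots,y_{d+1}$ in $u_l$ with directions $Gp$. It exists because $d+1\le l+3$, and it is unique. Since $d-2\le l$, the node $y_{d+1}$ records $\lambda_{d-2}(Gp)$. As in (H1), $y_{d+1}$ rejects $x_d$ iff $x_d$ is an escape, has a wrong depth, has an incorrect mark, or is an alarm. In particular, plain elements of depth $i$ are rejected, so longer paths play no role. Witnesses are always sound. By (R2), $w\le m_l$ iff some such path has an unsound end or ends in an alarm.

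A sound alarm at depth $d\le i$ means $\lambda_d(\iota)=1$, so $d=i=N$. Conversely, if $i=N$, the new copy of the path of $u_N$ with directions $\iota$ belongs to $\Lambda_N$ and ends in an alarm. \qed

\subsection*{Proof of Lemma~\ref{lem:finite}}

We use Lemmas~\ref{lem:clock} and~\ref{lem:rules} with $n=N-1$.

\emph{Step 1: there are finitely many roots.} Let $z$ have a part of kind $N$ and a top of kind $N-1$. Either this part has a member outside $\Lambda_N$, or it equals $\Lambda_N$ by (H2) and (H1). In both cases (H3) and Lemma~\ref{lem:system}(1) give $z\le u_{N-2}$ and $z\le u_{N-1}$.

This applies to lower elements of depth $N+5$ and upper elements of depth $N+6$. Hence all chain children are forced for lower elements on time at depth $N+4$, and for upper elements on time at depth $N+5$. These elements are determined by their colours. At smaller depths, an element on time is determined by its colour and its proper children. By downward induction there are finitely many of them at each depth. This includes the roots, which are all on time.

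\emph{Step 2: a quantity that increases.} For an upper root $u$, let $\nu(u)$ be the least $d\le N+4$ such that a proper path from $u$ reaches a leaf at depth $d$, or $\infty$ if there is none. Let $u,u'$ be arbitrary upper roots of kinds $l\ge1$ and $l+1$. Let $z$ have the top $u'$ and a part of kind $l+1$. We claim that
\begin{equation}\label{eq:nu}
z\not\le u\quad\text{implies}\quad\nu(u)<\nu(u')\le N+4.
\end{equation}

If $\nu(u')$ is finite, take a proper path from $u'$ to a leaf of that depth. Otherwise follow a proper path of inner nodes until it has depth $N+4$ or cannot be continued. Copy the path in mode new and kind $l+1$ as $x_0,\dots,x_d$, with plain elements before the end, as in the proof of (H2). Let $x_d$ be last if the path ends in a leaf, plain if it ends in an inner node of depth $N+4$, and an empty probe otherwise.

Then $x_d$ is below the end of the path. For the plain $x_d$ this holds because all its children are below its top, by Step~1. In the other cases it follows from (R1). So $x_0\le u'$ by (R1), and $x_0$ is a forced child of $z$.

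Since $z\not\le u$, Lemma~\ref{lem:system}(1) gives a child $y_1$ of $u$ with $x_0\not\le y_1$. Repeated use of (R2) extends it to a proper path with $x_d\not\le y_{d+1}$. So $x_d$ is not an empty probe. Nor is it plain of depth $N+4$. Such an element has all escapes with extension colours as children, so (B) would hold by Lemma~\ref{lem:system}(2), while its chain children are exempt from (F). Hence $x_d$ is last, $d=\nu(u')$, and $x_d$ fits $y_{d+1}$. This means that $y_{d+1}$ has status $2$. Thus $y_{d-1}$ is a leaf, and~\eqref{eq:nu} follows.

\emph{Step 3: counting.} Consider any sequence $z_0,z_1,\dots$ in $E$ in which each element is an unforced chain child of the previous one. For $j\ge7$, the element $z_j$ has $k\ge1$. Let $v_j$ be its top of kind $k$. Then $z_{j+1}\not\le v_j$, so~\eqref{eq:nu} gives $\nu(v_j)<\nu(v_{j+1})\le N+4$. The lengths of such sequences are therefore uniformly bounded.

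Let the rank of an element be the greatest length of such a sequence starting from it. An upper or lower element is determined by its colour, its tops, its parts and its unforced chain children. By Step~1 there are finitely many choices for the first three, and the unforced chain children have smaller rank. So there are finitely many elements of each rank, and finitely many ranks. There is also just one element of colour $o$. \qed

\subsection*{Proof of Lemma~\ref{lem:inverse}}

In $\E'$, the elements $\mathbf e$ and $\mathbf t$ are in $H$, and so is $a$ if $O\in\Phi$. No $q_{xx'}$ is in $H$. Hence $(\E')^-=\E$, and the three displayed axioms hold by inspection.

(1) Let $\I$ be a model of $\K$, and let $Z_0$ be the comparison from $\E$ to $\I^-$ given by Lemma~\ref{lem:least}. Let $Z$ consist of these pairs:
\begin{enumerate}
\item[(a)] the pairs of $Z_0$;
\item[(b)] $(q_{xx'},y)$, if $y\in P^\I$ has an $r$-predecessor $y_1$ and an $s$-successor $y_2$ with $Z_0(x,y_1)$ and $Z_0(x',y_2)$;
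\item[(c)] $(v,y)$ for all $y\in T^\I$ and all $v$, except $v=a$ if $O\in\Phi$;
\item[(d)] $(v,y)$, if $y\in H^\I$ and $v$ is $\mathbf e$ or a buffer;
\item[(e)] $(b_{v\rho},y)$, if $y$ is a $\rho$-successor of some $y'$ with $(v,y')$ in (a)--(c);
\item[(f)] $(\mathbf b,y)$ for all $y$.
\end{enumerate}
This relation preserves concept names and is total and surjective. If $O\in\Phi$, it relates $a$ only to $a^\I$.

For the forth condition, note that every element of $\I$ has a $\rho$-successor in $H$. This answers all moves to $\mathbf e$, to $\mathbf b$ and to buffers, and so settles (f). In (c) and (d) we have $y\in H^\I$, so every move is answered by an element of $T$, or by $a^\I$ for a move to $a$ when $O\in\Phi$. The same applies to the pair $(a,a^\I)$ when $O\in\Phi$, because then $a^\I\in H^\I$. The remaining moves in (b) and (e) are answered by definition. In (a), an $r$-move to $q_{xx'}$ is answered using $Z_0$ and (b), and an $s^-$-move by the axiom $\mathit{Real}\sqsubseteq\exists s^-.T$.

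For the back condition, buffers, $\mathbf b$ and $\mathbf e$ answer every move by $\mathbf b$. Any other element $v$ answers by its buffer, unless the move is along $r$ and $v$ is $\mathbf t$ or belongs to $\E$. In that case a move into $H$ is answered by $\mathbf e$. Any other $r$-move starts at a real element and leads to an element of $P\sqcap\lnot H$ with a real $s$-successor. It is answered using $Z_0$ and (b).

(2) Let $\I$ be a model of $\K$. By induction on $C$, if a real element satisfies $C$ in $\I^-$, then it satisfies $C^\circ$ in $\I$. The universal case uses the axiom for $\mathit{Real}$. This gives the first claim.

In $\E'$, the only $s$-successor of $q_{xx'}$ in $R$ is $x'$. If $x\neq a$ belongs to $\E$, its only $r$-successors in $P$ are the elements $q_{xx'}$. As $a$ has no predecessor in $\E$, induction shows that at such $x$ the truth of $C^\circ$ in $\E'$ implies that of $C$ in $\E$. The universal case of this induction also applies at $a$, which gives the second claim. \qed

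\end{document}
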